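# Over-sampling Rare Events Is Minimax When the Logistic Model Is Only Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether replicating the events in rare events data can ever be optimal. For a correct logistic model, Wang (2020) showed that replication gains nothing, and that the unweighted fit to the replicated data is the less efficient of his two over-sampled estimators. We show that this same fit is minimax when the model for the odds has a small relative error, of mean square at most $\epsilon^2$ in the population. In fixed dimension, it attains the shortest asymptotic equal-tailed error bound for a linear contrast among all estimators. With $n_1$ events, $n_0$ nonevents and $d$ Gaussian covariates, where $d\to\infty$ and $d=o(n_1)$, adding $n_0\epsilon^2/d$ copies of each event attains the exact minimax constant for the direction of the slope. The maximum likelihood estimator (MLE) can be worse by an arbitrarily large factor. For the slope of the best log-linear approximation to the odds, a data-driven number of copies attains the minimax constant without knowledge of $\epsilon$, and asymptotically it is never worse than the MLE.

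## 1 Introduction

In rare events data, the cases ($y=1$) are far outnumbered by the controls ($y=0$), and analysts often replicate the cases before fitting a logistic regression. Efficiency theory advises against this, but it assumes that the model is exactly right. Does the advice survive a model error as small as the sampling error? If not, how many copies should be made, and could another method do better? We find that simple replication, at the right rate, cannot be improved.

Wang (2020) derived the asymptotic distributions of under-sampled and over-sampled estimators when the event rate decays. He advised against over-sampling for parameter estimation, and especially against the unweighted over-sampled estimator. Wang et al. (2021) and Chen et al. (2024) went on to optimize under-sampling, again for correct models.

For a wrong model, the limit of the fit is known to depend on the class proportions (Scott and Wild, 2002; Owen, 2007; Fithian and Hastie, 2014). Ma et al. (2026) gave conditions under which augmenting the cases improves the ranking produced by a misspecified model. Their minimax bounds concern rates in well-specified models. Stromberg et al. (2025) optimized a class weight for worst-class classification error. To our knowledge, over-sampling has not been shown to be optimal among all estimators.

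Our framework is that of approximately correct models (Huber, 1968; Sacks and Ylvisaker, 1978; Donoho, 1994; Armstrong and Kolesár, 2021; Bonhomme and Weidner, 2022). The bias–variance calculation and the two-point argument in Section 2 come from that literature. In particular, our optimal weighting is analogous to the ridge-type weighting in Remark 3.1 of Armstrong and Kolesár (2021). Related weights are used under covariate shift (Shimodaira, 2000; Yamada et al., 2013).

For the squared error of a scalar parameter, linear estimators in this framework are only nearly minimax, and adapting to the size of the model error has a price (Armstrong et al., 2024). We remove both gaps by letting the dimension grow, using the ideas of Pinsker (1980) and Stein (1981); see also Hansen (2016). Our findings are as follows.

- Model error acts like the loss of controls. The worst-case mean squared errors of the MLE and of the best over-sampled estimator are exactly Wang's two variances for *under*-sampled estimators.
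- The unweighted over-sampled estimator is asymptotically minimax among all estimators, including the constant. In growing dimension, the optimal case-to-control ratio is the number of events per variable times $\epsilon^2$.
- When the target is the best log-linear approximation, this ratio can be chosen from the data at no asymptotic cost.

Section 2 gives the setup and the results for fixed dimension. Section 3 treats growing dimension, and Section 4 gives the data-driven rule. Section 5 illustrates the size of the gain, and Section 6 discusses open questions. Proofs are in the Appendix.

## 2 Model setup and assumptions

We condition on the labels. There are $n_0$ independent controls with covariate law $G_0$ on $\mathbb R^d$ and $n_1$ independent cases with law $G_1$, where $n_1\to\infty$ and $n_1/n_0\to0$. Write $E=E_0$ and $E_1$ for the two expectations, and $z=(1,x^T)^T$. Since events are rare, $G_0$ is essentially the population law. We assume

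$$
\frac{\Pr(y=1\mid x)}{\Pr(y=0\mid x)}=e^{\alpha+\beta^Tx}\{1+h(x)\},\qquad h\ge-1,\qquad \epsilon^2=E(h^2)\to0. \tag{1}
$$

Equivalently, $q=dG_1/dG_0=e^{\theta^Tz}(1+h)$, where $\theta=(\theta_0,\beta^T)^T$ and $\theta_0$ is a normalizing constant. The function $h$ is unknown and need not be smooth. Both $\beta$ and $h$ may vary with $n=n_0+n_1$, so a bound along every sequence of models is a uniform bound.

The slope $\beta$ has two interpretations, and we treat both. It may be a structural parameter, with $h$ an arbitrary disturbance. Alternatively, it may define the best log-linear approximation to the odds, in the sense that $E(hz)=0$. We call such a model *orthogonal*. In that case $\theta$ is the unique minimizer of $E_1e^{-\vartheta^Tz}+E\vartheta^Tz$.

Our procedures are affine equivariant, so we take $E(zz^T)=I$ without loss of generality. We work under one of two conditions.

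**(F)** The dimension $d$ and the law $G_0$ are fixed, $G_0$ has a density, $Ee^{t\|x\|}<\infty$ for all $t>0$, and $\beta\to\beta_0\ne0$.

**(G)** $G_0=N(0,I_d)$, $d\to\infty$, $d/n_1\to0$, and $\|\beta\|\to\gamma\in(0,\infty)$.

The **over-sampled estimator** $\hat\beta_c$ is the slope of the ordinary logistic fit in which every case is counted $1+\lambda$ times, for a real $\lambda\ge0$. We index it by the resulting case-to-control ratio

$$c=(1+\lambda)n_1/n_0 .$$

This is the slope of Wang's over-sampled unweighted estimator, with his Poisson counts replaced by their mean. In his results the Poisson noise contributes a variance factor $1+\lambda/(1+\lambda)^2$, which tends to one when $c$ has a positive limit.

The full data MLE has $c=n_1/n_0\to0$. At the other end, $\hat\beta_\infty$ is the slope of the minimizer of the limiting objective

$$\frac1{n_1}\sum_{y_i=1}e^{-\vartheta^Tz_i}+\frac1{n_0}\sum_{y_i=0}\vartheta^Tz_i .$$

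Define

$$
L=\frac{e^{\beta^Tx}}{Ee^{\beta^Tx}},\qquad W_c=\frac{1+c}{1+cL},\qquad W_\infty=\frac1L,\qquad M_c=E(LW_czz^T).
$$

### 2.1 How much does a small model error cost

Under (F), evaluate these quantities at $\beta_0$. Fix a contrast $a\in\mathbb R^d\setminus\{0\}$, put $\bar a=(0,a^T)^T$, and let

$$
\psi_c=W_c\,\bar a^TM_c^{-1}z,\qquad v(c)=E(L\psi_c^2),\qquad b(c)=E(L^2\psi_c^2).
$$

**Theorem 1.** *Assume (F) and $n_1\epsilon^2\le s<\infty$. If a possibly random ratio $\hat c$ converges in probability to $c\in[0,\infty]$, then*

$$
\sqrt{n_1}\,\big\{a^T(\hat\beta_{\hat c}-\beta)-E(L\psi_ch)\big\}\longrightarrow N\{0,v(c)\}
$$

*in distribution. The largest limiting value of variance plus squared bias over these models is $v(c)+sb(c)$, and it is uniquely minimized at $c=s$. Moreover,*

$$
v(0)+sb(0)=\bar a^TM_0^{-1}E\{L(1+sL)zz^T\}M_0^{-1}\bar a, \tag{2}
$$

$$
v(s)+sb(s)=\bar a^T\Big\{E\Big(\frac{Lzz^T}{1+sL}\Big)\Big\}^{-1}\bar a. \tag{3}
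$$

**Remark 1.** The matrices in (2) and (3) are the variances in Theorems 2 and 3 of Wang (2020), for a correct model with the controls under-sampled to $n_1/s$. In this sense, a model error of size $\epsilon$ reduces the massive set of controls to $1/\epsilon^2$ of them. The MLE behaves like his inefficient weighted estimator on that reduced sample. Over-sampling recovers his efficient unweighted estimator.

**Remark 2.** The MLE weights the model error at $x$ by $L(x)$, so a small high-risk region can dominate its bias. Over-sampling replaces $L$ by the bounded weight $LW_c$. It matters that $h$ is measured in the population. If one bounds $E(Lh^2)$ instead, the worst squared bias is proportional to $v(c)$ and the MLE remains best.

### 2.2 Optimality among all estimators

Fix $p\in(0,1/2)$, and put $\zeta=\Phi^{-1}(1-p)$ and $\ell(c)=\zeta\sqrt{v(c)}+\sqrt{sb(c)}$.

**Theorem 2.** *Assume (F) and $0<s<\infty$. Then $\ell$ has a unique minimizer $c^*$ on $[0,\infty]$, and $0<c^*<\infty$.*

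*(i) If $\hat c\to c^*$ in probability and $n_1\epsilon^2\le s$, then for either sign,*
$$\limsup\Pr\{\pm\sqrt{n_1}\,a^T(\hat\beta_{\hat c}-\beta)>\ell(c^*)\}\le p .$$

*(ii) For any estimator $T_n$ and any $\ell'<\ell(c^*)$, there are a sign and a sequence of models with $n_1\epsilon^2\le s$ such that*
$$\limsup\Pr\{\pm\sqrt{n_1}(T_n-a^T\beta)>\ell'\}>p .$$

**Remark 3.** Thus the MLE is strictly suboptimal for every $s>0$. For a given $s$, one can estimate $c^*$ by plugging the MLE and the empirical law of the controls into $v$ and $b$.

## 3 Efficiency gain due to over-sampling

We now estimate the whole slope under (G). Its direction determines the ranking of individuals by fitted risk, so we rescale an estimate to the correct length. Let $\Pi(\tilde\beta)=\|\beta\|\tilde\beta/\|\tilde\beta\|$, with any fixed direction assigned to $\tilde\beta=0$. The loss is

$$
\mathcal E(\tilde\beta)=\frac{n_1}{d}\|\Pi(\tilde\beta)-\beta\|^2=\frac{2n_1}{d}\|\beta\|^2\{1-\operatorname{corr}(\tilde\beta^Tx,\beta^Tx)\}.
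$$

In the following constants, $L$ has its limiting law, that of $e^{\gamma Z-\gamma^2/2}$ with $Z\sim N(0,1)$:

$$
m_c=E(LW_c),\qquad \bar v(c)=\frac{E(LW_c^2)}{m_c^2},\qquad \bar b(c)=\frac{E(L^2W_c^2)}{m_c^2},\qquad R(c)=\frac{E(W_c)}{m_c}.
$$

They are continuous on $[0,\infty]$, with $R(0)=1$ and $R(\infty)=e^{\gamma^2}$. Since $(1+sL)W_s=1+s$,

$$
\bar v(s)+s\bar b(s)=\Big\{E\Big(\frac{L}{1+sL}\Big)\Big\}^{-1}=R(s)+s. \tag{4}
$$

Let $\mathcal M_0(s)$ consist of the sequences of models that satisfy (G) and $n_1\epsilon^2/d\le s$. Let $\mathcal M_1(s)$ consist of the orthogonal ones among them.

**Theorem 3.** *Let $0\le s<\infty$ and $\iota\in\{0,1\}$.*

*(i) If nonrandom $c_n\to c\in[0,\infty]$, then along every sequence in $\mathcal M_\iota(s)$,*
$$\mathcal E(\hat\beta_{c_n})\le\bar v(c)+s\{\bar b(c)-\iota\}+o_P(1),$$
*with equality along some sequence. For $c=s$, the constant is $R(s)+(1-\iota)s$.*

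*(ii) For any estimator $\tilde\beta$ and any $\tau>0$, there is a sequence in $\mathcal M_\iota(s)$ along which*
$$\Pr\{\mathcal E(\tilde\beta)\le R(s)+(1-\iota)s-\tau\}\to0 .$$
*This holds even if $\tilde\beta$ uses $G_0$, $\gamma$ and $s$.*

**Remark 4.** Taking $c_n=s+n_1/n_0$, the minimax over-sampling rate for an error bound $\epsilon^2=sd/n_1$ is

$$\lambda=n_0\epsilon^2/d .$$

It depends neither on the signal strength nor on the interpretation of $\beta$. By the Cauchy–Schwarz inequality, no limit $c\ne s$ is minimax. The customary one-to-one balance is therefore minimax exactly when $s=1$.

**Remark 5.** Over orthogonal models, the worst-case loss of the MLE is $1+s(e^{\gamma^2}-1)$, which is unbounded in $s$. The minimax loss $R(s)$ never exceeds $e^{\gamma^2}$, the loss of $\hat\beta_\infty$.

## 4 Choosing the over-sampling rate from the data

Let $K=\lceil\log\min(d,n_1/d)\rceil$. Let the grid $\mathcal C$ consist of $n_1/n_0$ and all larger values among $j/(K-j)$, $j=1,\dots,K$. It thus includes the MLE and $c=\infty$.

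Among the controls, let $\hat\gamma^2$ be the sample variance of $\hat\beta_\infty^Tx$, and let $\hat r_c$ be the sample correlation of $\hat\beta_c^Tx$ with $\hat\beta_\infty^Tx$. Write $\hat R$ for $R$ with $\hat\gamma$ in place of $\gamma$, and define

$$
\hat c=\arg\min_{c\in\mathcal C}\Big\{\frac{n_1}{d}\,\hat\gamma^2(1-\hat r_c)+\hat R(c)\Big\}. \tag{5}
$$

**Theorem 4.** *Under (G), along every sequence of orthogonal models with $\epsilon\to0$,*

$$\mathcal E(\hat\beta_{\hat c})=\{1+o_P(1)\}\min_{c\in\mathcal C}\mathcal E(\hat\beta_c).$$

*If $\limsup n_1\epsilon^2/d\le s$ for some $s\in[0,\infty]$, then $\mathcal E(\hat\beta_{\hat c})\le R(s)+o_P(1)$.*

**Remark 6.** One estimator is therefore minimax for all $s$ simultaneously. Along each sequence of orthogonal models, including correct ones, it is asymptotically at least as accurate as the MLE.

**Remark 7.** If $\hat\beta_{\hat c}$ is rescaled so that its score has sample variance $\hat\gamma^2$ among the controls, it also attains $R(s)$ for the loss $(n_1/d)\|\tilde\beta-\beta\|^2$. The lower bound of Theorem 3 holds for this loss too. Both facts are verified in the Appendix.

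## 5 Numerical illustration

At two values of $s$ the constants have closed forms. Since $E(1+e^{\gamma Z})^{-1}=1/2$, we have $R(s)=s$ at $s=e^{\gamma^2/2}$. The same identity, after tilting by $L$, gives $R(s)=2-s$ at $s=e^{-\gamma^2/2}$. Table 1 evaluates these limits; its entries are not simulation results.

**Table 1.** Limiting worst-case loss over $\mathcal M_1(s)$.

| $\gamma$ | $s$ | MLE | $c=\infty$ | $c=s$, or rule (5) |
|---|---|---|---|---|
| 1 | $e^{-1/2}$ | 2.04 | 2.72 | 1.39 |
| 1 | $e^{1/2}$ | 3.83 | 2.72 | 1.65 |
| 2 | $e^{-2}$ | 8.25 | 54.60 | 1.86 |
| 2 | $e^{2}$ | 397.04 | 54.60 | 7.39 |

The second row corresponds roughly to 40 events per variable and a 20% root mean square error in the odds. There the worst-case loss of the MLE is more than twice the minimax value.

## 6 Discussion and future research

Over-sampling trades variance for protection against model error, and we have shown that no other method makes this trade on better terms. Under a correct model only the cost appears, which explains the negative conclusion of Wang (2020).

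Theorems 3 and 4 use Gaussian covariates, which make all directions orthogonal to $\beta$ equivalent. For other designs, different directions may need different rates. Model errors that do not vanish, dimensions proportional to $n_1$, and the finite-sample behavior of rule (5) also remain to be studied.

## Appendix

Put $\kappa=c/(1+c)\in[0,1]$ and $w(t)=(1-\kappa+\kappa e^t)^{-1}$. Choose $f_0,f_1$ with $f_0'=e^tw$ and $f_1'=-w$, and let

$$\hat Q(\vartheta)=\sum_{i=1}^n\frac{f_{y_i}(\vartheta^Tz_i)}{n_{y_i}},\qquad Q(\vartheta)=Ef_0(\vartheta^Tz)+E_1f_1(\vartheta^Tz).$$

For finite $c$, the over-sampled log-likelihood at the linear predictor $\vartheta^Tz+\log c$ equals $-(1+\lambda)n_1\hat Q/(1+c)$ plus a constant. Thus $\hat\beta_c$ is the slope of the minimizer $\hat\theta_c$ of $\hat Q$, also when $c=\infty$. Differentiation gives

$$
f_0''=(1-\kappa)e^tw^2,\quad f_1''=\kappa e^tw^2,\quad e^tw^2\ge e^{-|t|},\quad |f_k'''|\le f_k''\le|f_k'|\le e^{|t|}. \tag{A.1}
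$$

Below, $n$ is large, matrix norms are operator norms, and $\mathbb E$ is expectation over the data. Constants $C$ and $O(\cdot)$ terms are uniform in $c$ and $h$. Under (G), they depend only on bounds for $\|\beta\|$.

From $Eq=1$ we get $\theta^Tz=\log L+O(\epsilon)$, where the remainder is a constant. By the Cauchy–Schwarz inequality, $E_1|g|\le2\{E(e^{2\theta^Tz}g^2)\}^{1/2}$ for any $g$. Hence, for $k=0,1$ and each fixed $r\ge2$,

$$
\sup_{\|u\|\le r}E_ke^{|u^Tz|}\le C_r,\qquad E_k\|z\|^r\le C_rd^{r/2}. \tag{A.2}
$$

Under (G), the same inequality shows that $z$ has bounded sub-Gaussian norm under both laws. With $t=\theta^Tz$,

$$
\nabla Q(\theta)=-E\{e^tw(t)hz\},\qquad \nabla^2Q(\theta)=E\{e^tw(t)zz^T\}+O(\epsilon). \tag{A.3}
$$

### A.1 Proof of Theorem 1

On bounded sets, the derivatives of $\nabla^2\hat Q$ in $(\kappa,\vartheta)$ are bounded by the two sample averages of $Ce^{C\|z\|}$, which are $O_P(1)$. By (A.3) and Chebyshev's inequality, the Hessian at $\hat\kappa=\hat c/(1+\hat c)$ is therefore $M_c+o_P(1)$, uniformly on $\|\vartheta-\theta\|\le n_1^{-1/4}$.

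Let $S(\kappa)=-\sqrt{n_1}\nabla\hat Q(\theta)$. Since $|\partial_\kappa w|\le e^{3|t|}$ and $n_1\epsilon^2\le s$, both $S$ and $S'$ have bounded mean and variance, uniformly on $[0,1]$. Integrating $\|S'\|$ over a short interval around $\kappa$ gives $S(\hat\kappa)=S(\kappa)+o_P(1)$. Convexity and Taylor's expansion now yield

$$\sqrt{n_1}(\hat\theta_{\hat c}-\theta)=M_c^{-1}S(\kappa)+o_P(1).$$

By definition,

$$E(L\psi_cz)=\bar a\quad\text{for every }c,\qquad\text{and in particular}\quad E(L\psi_c)=0. \tag{A.4}$$

By (A.3), the mean of $\bar a^TM_c^{-1}S(\kappa)$ is $\sqrt{n_1}E(L\psi_ch)+o(1)$. The controls contribute variance $O(n_1/n_0)$. The centered contribution of the cases converges to $N\{0,v(c)\}$ by Lyapunov's theorem and (A.4). This proves the limit law.

The Cauchy–Schwarz inequality gives $n_1\{E(L\psi_ch)\}^2\le sb(c)$. The bound is attained in the limit by $h=n_1^{-1/2}k\,I(|k|\le n_1^{1/4})$, where $k=\{s/b(c)\}^{1/2}L\psi_c$.

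The function $(1+sL)\psi_s$ is linear in $z$, so (A.4) gives $E\{L(1+sL)\psi_s(\psi_c-\psi_s)\}=0$. Therefore

$$v(c)+sb(c)=v(s)+sb(s)+E\{L(1+sL)(\psi_c-\psi_s)^2\}.$$

For uniqueness, suppose that $\psi_c=\psi_{c'}$ almost surely. Then

$$(1-\kappa'+\kappa'L)\,l=(1-\kappa+\kappa L)\,l'$$

for two nonzero affine functions $l,l'$. This holds on a set of positive Lebesgue measure, and hence everywhere by analyticity. A nonconstant exponential is not a ratio of affine functions, so $\kappa'l=\kappa l'$ and $(1-\kappa')l=(1-\kappa)l'$. Adding gives $l=l'$, and then $c=c'$.

Equations (2) and (3) follow by substitution. ∎

### A.2 Proof of Theorem 2

The functions $v$ and $b$ are continuous and positive on $[0,\infty]$. Hence $\zeta c\sqrt{b(c)}=\sqrt{sv(c)}$ has a solution $c^*\in(0,\infty)$. Put

$$g=\zeta\psi_{c^*}/\sqrt{v(c^*)},\qquad k=\{s/b(c^*)\}^{1/2}L\psi_{c^*}=c^*Lg .$$

Then $E(Lg)=0$, $E(Lg^2)=\zeta^2$ and $Ek^2=s$. Also, $g+k=(1+c^*L)g=\omega^Tz$ for some vector $\omega$. By (A.4) and the Cauchy–Schwarz inequality,

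$$\bar a^T\omega=E(L\psi_cg)+E(L\psi_ck)\le\ell(c),$$

with equality at $c^*$. Equality forces $\psi_c\propto\psi_{c^*}$, so $\psi_c=\psi_{c^*}$ by (A.4), and $c=c^*$ by Section A.1. Thus $c^*$ is the unique minimizer. Part (i) follows from Theorem 1.

For (ii), choose $t\in(0,1)$ with $t\ell(c^*)>\ell'$. Consider the two models $P_\pm$ with

$$q_\pm\propto L\exp(\pm tn_1^{-1/2}\omega^Tz)(1+h_\pm),\qquad h_\pm=\mp tn_1^{-1/2}k\,I(|k|\le n_1^{1/4}).$$

They satisfy $n_1\epsilon^2\le s$ and $a^T\beta_\pm=a^T\beta_0\pm t\ell(c^*)/\sqrt{n_1}$. By dominated convergence and $E(Lg)=0$,

$$\sqrt{n_1}(\sqrt{q_\pm}-\sqrt L)\to\pm tg\sqrt L/2\quad\text{in }L^2(G_0).$$

This differentiability in quadratic mean implies that the log-likelihood ratio of $P_\pm$ to the model $q=L$ is, under the latter,

$$\pm tn_1^{-1/2}\sum_{y_i=1}g(x_i)-t^2\zeta^2/2+o_P(1)$$

(van der Vaart and Wellner, 1996, Lemma 3.10.11). By Le Cam's third lemma and the Neyman–Pearson lemma,

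$$P_+(T_n\le a^T\beta_0)+P_-(T_n>a^T\beta_0)\ge2\Phi(-t\zeta)-o(1).$$

Since $\Phi(-t\zeta)>p$, one of these probabilities has upper limit greater than $p$. On the corresponding event, the scaled error exceeds $\ell'$ in a fixed direction. ∎

### A.3 Proof of Theorem 3

Assume (G) and put $\Delta=\sqrt{d/n_1}$. We use two standard bounds for $N\ge d$ i.i.d. observations.

- Over a class of sets of VC dimension $O(d)$, the expected maximal error of the empirical probabilities is $O(\sqrt{d/N})$ (Vershynin, 2018, Theorem 8.3.23).
- For vectors in $\mathbb R^{d+1}$ with bounded sub-Gaussian norm, the sample second moment matrix is within $C\sqrt{d/N}$ of its mean with probability at least $1-2e^{-d}$ (Vershynin, 2012, Remark 5.40).

**Lemma 1.** *On the unit ball $\mathcal B$ around $\theta$, we have $C^{-1}I\le\nabla^2Q\le CI$. On an event $\Omega$ of probability tending to one, $\nabla^2\hat Q\ge C^{-1}I$ on $\mathcal B$ for all $c$. The minimizer $\theta_c^*$ of $Q$ and the matrix $H_c=\nabla^2Q(\theta_c^*)$ satisfy*

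$$\theta_c^*=\theta+M_c^{-1}E(LW_chz)+O(\epsilon^2),\qquad H_c=M_c+O(\epsilon).$$

*For an orthogonal model, $\theta_\infty^*=\theta$.*

*Proof.* For a unit vector $u$, the Paley–Zygmund inequality gives $G_0(|u^Tz|\ge1/2)\ge3/16$. Choose $t_0$ such that $G_0(|\vartheta^Tz|>t_0)\le1/32$ for all $\vartheta\in\mathcal B$, and let

$$A=\{|u^Tz|\ge1/2,\ |\vartheta^Tz|\le t_0\}.$$

Since $G_0(h<-1/2)\le4\epsilon^2\le1/16$, the part of $A$ on which $|\theta^Tz|\le t_0$ and $h\ge-1/2$ has $G_0$-probability at least $1/16$. On that part, $q\ge e^{-t_0}/2$. Thus both $G_0(A)$ and $G_1(A)$ are bounded away from zero. By (A.1),

$$u^T\nabla^2Q(\vartheta)u\ge\tfrac14e^{-t_0}\{(1-\kappa)G_0(A)+\kappa G_1(A)\}.$$

The same inequality holds for $\hat Q$ with empirical probabilities, and the sets $A$ form a class of VC dimension $O(d)$. This proves both lower bounds.

By (A.1) and (A.2), $\nabla^2Q$ is bounded and Lipschitz on $\mathcal B$. As $\|\nabla Q(\theta)\|\le C\epsilon$, strong convexity gives $\|\theta_c^*-\theta\|\le C\epsilon$. The expansions follow from (A.3), because $e^tw(t)=LW_c\{1+O(\epsilon)\}$. For $c=\infty$, (A.3) reads $\nabla Q(\theta)=-E(hz)$, which proves the last claim. ∎

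The next lemma uses a leave-one-out argument, a device familiar from El Karoui et al. (2013), to cover the whole range $d=o(n_1)$.

**Lemma 2.** *Let $\xi_c=-H_c^{-1}\nabla\hat Q(\theta_c^*)$. For each $c$, on $\Omega$ and outside an event of probability at most $C(\Delta^{1/4}+e^{-d})$, the minimizer $\hat\theta_c$ exists and*
$$\|\hat\theta_c-\theta_c^*-\xi_c\|\le C\Delta^{5/4}.$$

*Proof.* Drop the index $c$. Put $t_i=\theta^{*T}z_i$ and $\eta_i=-H^{-1}f_{y_i}'(t_i)z_i/n_{y_i}$. Then $\xi=\sum\eta_i$ has mean zero, and

$$\mathbb E\|\xi\|^2\le\sum\mathbb E\|\eta_i\|^2\le C\Delta^2 .$$

With $\rho=\Delta^{7/8}$, the event $\Omega_1=\{\|\xi\|\le\rho,\ \max_i\|\eta_i\|\le\rho\}$ has probability at least $1-C\Delta^{1/4}$.

Let $T=\Delta^{-1/2}$, $\phi_i=\min\{f_{y_i}''(t_i),T\}$ and $\tilde H=\sum\phi_iz_iz_i^T/n_{y_i}$. Since $0\le f_{y_i}''(t_i)-\phi_i\le e^{2|t_i|}/T$, we have $\|\mathbb E\tilde H-H\|\le C/T$. Apply the sub-Gaussian bound to $(\phi_i/T)^{1/2}z_i$ and to $z_i$ in each class. With probability at least $1-Ce^{-d}$,

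$$\|\tilde H-H\|\le C\Delta^{1/2},\qquad\Big\|\sum z_iz_i^T/n_{y_i}\Big\|\le C. \tag{A.5}$$

Put $\delta_i=\xi^Tz_i$ and $r_i=f_{y_i}'(t_i+\delta_i)-f_{y_i}'(t_i)-\phi_i\delta_i$. Then

$$\nabla\hat Q(\theta^*+\xi)=(\tilde H-H)\xi+\sum r_iz_i/n_{y_i}. \tag{A.6}$$

Write $\delta_i=\delta_i'+\eta_i^Tz_i$, where $\delta_i'=(\xi-\eta_i)^Tz_i$. Each $f_k'$ is nondecreasing and has constant sign, and $\eta_i^Tz_i$ has the sign opposite to $f_{y_i}'$. Hence

$$|f_{y_i}'(t_i+\delta_i)|\le|f_{y_i}'(t_i+\delta_i')|\le e^{|t_i|+|\delta_i'|}.$$

Using this when $|\delta_i|>1$, and Taylor's expansion otherwise, we obtain

$$|r_i|\le3e^{|t_i|+|\delta_i'|}\delta_i^2+e^{2|t_i|}|\delta_i|/T .$$

The vector $\xi-\eta_i$ is independent of $z_i$, and its norm is at most $2\rho$ on $\Omega_1$. Condition on any value of it with norm at most $2\rho$. By (A.2), every fixed $L^r$ norm of $\delta_i'$ is $O(\rho)$, and that of $\eta_i^Tz_i$ is $O(\Delta^2)$. Hölder's inequality gives

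$$\mathbb E(r_i^2I_{\Omega_1})\le C(\rho^4+\rho^2/T^2)\le C\Delta^{11/4}.$$

Thus $\sum r_i^2/n_{y_i}\le\Delta^{5/2}$ outside an event of probability $C\Delta^{1/4}$. By (A.5) and the Cauchy–Schwarz inequality, (A.6) then has norm at most $C\Delta^{5/4}$. Since $\theta^*+\xi$ is within $o(1)$ of $\theta$, strong convexity on $\mathcal B$ completes the proof. ∎

Let $\beta_c^*$ and $X_c$ be the slope parts of $\theta_c^*$ and $\xi_c$. Put $B_c=\Pi(\beta_c^*)-\beta$. With the limiting law of $L$, let $\Gamma(c,c')=E(LW_cW_{c'})/(m_cm_{c'})$.

**Lemma 3.** *Uniformly over $c,c'$ in a nonrandom set of at most $K+1$ values,*

$$\Pi(\hat\beta_c)-\beta=B_c+X_c+o_P(\Delta),$$
$$X_c^TX_{c'}=\Delta^2\{\Gamma(c,c')+o_P(1)\},\qquad B_c^TX_{c'}=\|B_c\|\,o_P(\Delta).$$

*Proof.* The controls contribute $O(d/n_0)=o(\Delta^2)$ to $\mathbb E(X_c^TX_{c'})$. By Lemma 1, the contribution of the cases to $n_1\operatorname{Cov}(\xi_c,\xi_{c'})$ is

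$$M_c^{-1}E(LW_cW_{c'}zz^T)M_{c'}^{-1}+O(\epsilon),$$

minus a centering term of rank one and bounded norm. For a function $g$ of $\beta^Tx$, the matrix $E(gzz^T)$ acts as the scalar $Eg$ on the $(d-1)$-dimensional space $\{0\}\times\beta^\perp$. Taking traces gives $\mathbb E(X_c^TX_{c'})=\Delta^2\{\Gamma(c,c')+o(1)\}$.

We have $\|\operatorname{Cov}X_c\|\le C/n_1$. Expand $X_c^TX_{c'}$ as a double sum of centered summands. Its diagonal and off-diagonal parts are uncorrelated, so

$$\operatorname{Var}(X_c^TX_{c'})\le Cd^2/n_1^3+2\operatorname{tr}(\operatorname{Cov}X_c\operatorname{Cov}X_{c'})\le C\Delta^4/d .$$

Also, $\operatorname{Var}(u^TX_c)\le C\Delta^2/d$ for every nonrandom unit vector $u$. Since $K^2/d\to0$, Chebyshev's inequality and a union bound give the last two claims, together with $\beta_c^{*T}X_c=o_P(\Delta)$.

Since $K(\Delta^{1/4}+e^{-d})\to0$, Lemma 2 applies to all the values at once. The derivative of $\Pi$ at $\beta_c^*$ is $1+O(\epsilon)$ times the projection orthogonal to $\beta_c^*$. Taylor's expansion gives the first claim. ∎

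**Proof of part (i).** By Lemma 3,

$$\mathcal E(\hat\beta_{c_n})=\|B_{c_n}\|^2/\Delta^2+\bar v(c)+o_P(1).$$

Let $P$ be the projection onto $\beta^\perp$, and write $W=W_{c_n}$ and $m=E(LW)$ at the current $\beta$. Lemma 1 gives

$$B_{c_n}=m^{-1}E(LWh\,Px)+O(\epsilon^2),$$

and $\epsilon^2=o(\Delta)$. For a unit vector $u\perp\beta$, the variable $u^Tx$ is independent of $L$. Using $E(hz)=0$ when $\iota=1$,

$$E(LWh\,u^Tx)=E\{(LW-\iota m)h\,u^Tx\}\le\epsilon\{E(L^2W^2)-\iota m^2\}^{1/2}.$$

This proves the upper bound, and (4) gives its value at $c=s$.

For equality, let $\beta=(\gamma,0,\dots,0)^T$ and $h=\sqrt s\,\Delta\,g_n(x_1)\chi_n(x_2)$, where $x_1,x_2$ are the first two coordinates. By truncation, choose $g_n$ and $\chi_n$ with unit $L^2$ norm and bounded by $\Delta^{-1/3}$, such that:

- $\chi_n$ is odd and converges to $x_2$ in $L^2$;
- $g_n$ converges in $L^2$ to a multiple of $LW_c-\iota m_c$, and has mean zero if $\iota=1$.

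These models lie in $\mathcal M_\iota(s)$ and attain the bound in the limit. If $LW_c-\iota m_c=0$, take $h=0$.

**Proof of part (ii).** Suppose that $s>0$, and fix $s'\in(0,s)$ and $A>0$. Write $x=(x_1,x_\perp)$ and $L=e^{\gamma x_1-\gamma^2/2}$, and let

$$g(x_1)=\frac{s'\{L-\iota/R(s')\}}{1+s'L}.$$

This function is bounded and nonzero, and $Eg=0$ if $\iota=1$. For $\mu,\nu\in\mathbb R^{d-1}$, let the cases have the law

$$x_1\sim N(\gamma,1),\qquad x_\perp\mid x_1\sim N\{\mu+g(x_1)\nu,\ I\}.$$

Take independent priors $\mu\sim N(0,A^2I/n_1)$ and $\nu\sim N\{0,s'I/(n_1Eg^2)\}$. Fix $s''\in(s',s)$. With prior probability tending to one,

$$\|\mu\|\le2A\Delta,\qquad\|\nu\|^2Eg^2\le s''\Delta^2. \tag{A.7}$$

*Step 1: these models belong to the class.* We have $q=e^{\tilde\theta^Tz}(1+\tilde h)$ with $\tilde\theta=(-\gamma^2/2,\gamma,\mu^T)^T$ and

$$\tilde h=\exp\{g\,\nu^Tx_\perp-\|\mu+g\nu\|^2/2\}-1=g\,\nu^Tx_\perp+O(\Delta^2)\quad\text{in }L^2(G_0),$$

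uniformly on (A.7). If $\iota=0$, take $(\theta,h)=(\tilde\theta,\tilde h)$.

If $\iota=1$, then $E(g\,\nu^Tx_\perp\,z)=0$, so $\|E(\tilde hz)\|=O(\Delta^2)$. Lemma 1, applied to $(\tilde\theta,\tilde h)$, gives $\theta_\infty^*=\tilde\theta+O(\Delta^2)$. Take $\theta=\theta_\infty^*$ and $h=qe^{-\theta^Tz}-1$. The first-order condition for $\theta_\infty^*$ is $E(hz)=0$, and $h$ has the same $L^2$ expansion as $\tilde h$.

In both cases, $\epsilon^2\le s\Delta^2$ for large $n$. Moreover, $\beta=(\gamma,\mu^T)^T+O(\Delta^2)$ and $\|\beta\|=\gamma+O(\Delta^2)$.

*Step 2: the posterior.* The controls and the first coordinates of the cases are ancillary. Given them, the remaining data form $d-1$ independent Gaussian regressions on $(1,g)$. The posterior of $\mu$ is therefore normal with covariance $V_nI/n_1$. By the law of large numbers,

$$V_n^{-1}\to A^{-2}+1-\frac{\{E(Lg)\}^2}{E(Lg^2)+Eg^2/s'}$$

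in probability. The denominator equals $E[g\{L-\iota/R(s')\}]=E(Lg)$. By (4),

$$1-E(Lg)=E\{L(1-g)\}=\frac{1+\iota s'/R(s')}{R(s')+s'}=\frac1{R(s')+(1-\iota)s'} .$$

Choose $s'$ near $s$ and $A$ large, so that $V=\lim V_n>R(s)+(1-\iota)s-\tau$. If $s=0$, take $\nu=0$ instead. The models are then correct and $V=1/(1+A^{-2})$, so the same choice is possible.

*Step 3: conclusion.* Let $\tilde\mu$ consist of the last $d-1$ coordinates of $\gamma\tilde\beta/\|\tilde\beta\|$. On (A.7),

$$\|\tilde\mu-\mu\|\le\|\Pi(\tilde\beta)-\beta\|+O(\Delta^2).$$

Among balls of a given radius, a spherical normal law gives the most mass to the one centered at its mean. Since $\chi^2_{d-1}/d\to1$, the Bayes probability of $\|\tilde\mu-\mu\|^2\le V'\Delta^2$ tends to zero for each $V'<V$.

Hence the probability in (ii), averaged over the prior restricted to (A.7), tends to zero. For each $n$, choose a point of (A.7) at which it does not exceed that average. For the loss in Remark 7, use the last $d-1$ coordinates of $\tilde\beta$ itself. ∎

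### A.4 Proof of Theorem 4

All remainders below are uniform over $\mathcal C$. Put $A_c=\|B_c\|^2/\Delta^2+\Gamma(c,c)$. The Cauchy–Schwarz inequality gives $A_c\ge1$. Orthogonality gives $B_\infty=0$, and $LW_\infty=1$ gives $\Gamma(c,\infty)=R(c)$. By Lemma 3,

$$\mathcal E(\hat\beta_c)=A_c\{1+o_P(1)\}, \tag{A.8}$$

$$D_c:=\Delta^{-2}\|\Pi(\hat\beta_c)-\Pi(\hat\beta_\infty)\|^2=A_c\{1+o_P(1)\}-2R(c)+R(\infty). \tag{A.9}$$

Also, $D_c=2\Delta^{-2}\|\beta\|^2(1-r_c)$, where $r_c$ is the cosine of the angle between $\hat\beta_c$ and $\hat\beta_\infty$.

The sample covariance $S$ of the controls satisfies $\delta:=\|S-I\|=O_P(\sqrt{d/n_0})=o_P(\Delta)$. Let $\|u\|_S^2=u^TSu$, and let $u,u'$ be the unit vectors along $\hat\beta_c,\hat\beta_\infty$. Then

$$2(1-\hat r_c)\|u\|_S\|u'\|_S\le\|u-u'\|_S^2\le2(1+\delta)(1-r_c).$$

Thus $1-\hat r_c\le(1-r_c)(1+\delta)/(1-\delta)$. Exchanging the two inner products gives the reverse comparison, so $1-\hat r_c=(1-r_c)\{1+o_P(1)\}$.

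Lemma 2 and $\beta^TX_\infty=o_P(\Delta)$ give $\hat\gamma=\|\beta\|+o_P(\Delta)$. Joint continuity in $(\gamma,c)$ then gives $\sup_c|\hat R(c)-R(c)|=o_P(1)$. By (A.9), twice the criterion in (5) equals

$$D_c\{1+o_P(1)\}+2R(c)+o_P(1)=A_c\{1+o_P(1)\}+R(\infty).$$

Therefore $A_{\hat c}\le\{1+o_P(1)\}\min_{c\in\mathcal C}A_c$, and (A.8) proves the first claim.

If $s<\infty$, the grid contains a sequence $c_n\to s$. Apply Theorem 3(i) with any error bound larger than $s$, and let that bound decrease to $s$. If $s=\infty$, use $A_\infty=R(\infty)$. This proves the second claim.

Finally, $\delta$ and $\hat\gamma-\|\beta\|$ are both $o_P(\Delta)$, so the rescaled estimator in Remark 7 equals $\Pi(\hat\beta_{\hat c})+o_P(\Delta)$. ∎
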